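# Private RL without Resets: An Exponential but Additive Price in the Tape Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study differentially private reinforcement learning along one trajectory, with one user per round and no resets. In every round the agent publishes a deterministic decision rule. These rules must be private with respect to one entry of the *response tapes*, which extend the reward tapes used in bandit lower bounds.

Take any class of dynamics with $S$ states, $A$ actions and diameter at most $D$, and let $\tau$ be the time needed to reach an arbitrary state with open-loop rules. For $0<\varepsilon\le1$ and $\delta\le\varepsilon/(64A)$, we prove that the minimax regret under $(\varepsilon,\delta)$-DP lies between
$$\frac{\min\{T,\tau\}}{40S^2D}-D\qquad\text{and}\qquad O\Big(\sqrt{DSAT\log(SAT)}\Big)+\frac{\tau^3}{\varepsilon^3}\,\mathrm{poly}(S,A,D,\log T).$$
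For the class of all such dynamics with $D\ge S\ge 11$, the regret is at least $\Omega(\min\{T,A^{S-2}/\varepsilon\}/S)-1$, and an additive term $A^S\varepsilon^{-3}\mathrm{poly}(S,A,D,\log T)$ suffices. In this model, privacy therefore makes tabular exploration exponentially harder while preserving the leading term up to a logarithmic factor. Our agent satisfies pure DP, knows the class, and is not computationally efficient.

**Contents**

1 Preliminaries
2 Warm Up: Combination Lock Case
3 General Case: Lower Bound
4 General Case: Upper Bound

## 1 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be sets of $S\ge2$ states and $A\ge2$ actions. Write $\mathcal X=\mathcal S\times\mathcal A$ for the set of pairs and $\mathcal O=\{0,1\}\times\mathcal S$ for the set of responses. A *rule* is a map $\mathcal S\to\mathcal A$. Algorithm 1 adds a persistent state to the bandit protocol of Zhou [Zho].

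> **Algorithm 1** RL Protocol without Resets
>
> 1. **Input:** an agent $\mathcal M$, a horizon $T$ and a known start state $s_1$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp; The agent publishes a rule $y_t$, chosen from the past and its own randomness.
> 4. &emsp; User $t$ finds the system in state $s_t$ and takes the action $a_t=y_t(s_t)$.
> 5. &emsp; User $t$ returns the response $(r_t,s_{t+1})\in\mathcal O$ to the agent.
> 6. **end for**

The output is $y=(y_1,\dots,y_T)$. The trajectory is not published, and the agent controls it only through the published rules.

A *tape* is an array $X=(X_{x,i})_{x\in\mathcal X,i\in[T]}$ of responses, which we call *cards*. The $i$-th user to play the pair $x$ responds with $X_{x,i}$. Two tapes are neighbors if they differ in one card. We write $\mathbb P_X$ for the law of $y$ on the tape $X$.

**Definition 1.1** ($(\varepsilon,\delta)$-DP on tapes). An agent is $(\varepsilon,\delta)$-DP if, for every start state, all neighboring tapes $X,X'$ and every set $E$ of rule sequences,
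$$\mathbb P_X[E]\le e^\varepsilon\,\mathbb P_{X'}[E]+\delta .$$

With one state and $\delta=0$, this is the bandit definition of [Zho]. Both definitions then say that changing one observed reward changes the probability of an action sequence by a factor of at most $e^\varepsilon$.

**Remark 1.2** (What is protected). Definition 1.1 covers a user's effect on all later data. Let $\delta=0$, fix the history up to the publication of $y_t$, and let an arbitrary MDP generate the responses after round $t$. The history determines which card user $t$ reads. Fill all other unread cards from the MDP. Any two responses of user $t$ then give neighboring tapes, so the laws of the later rules are within a factor $e^\varepsilon$. This holds even if one response sends the system into a trap.

**Remark 1.3** (Why tapes). One could instead index the data by time, giving each user a table of responses to all pairs. An elementary example shows that this leaves no room for learning.

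Consider uniform transitions and the reward $\mathbb 1\{a=i\}$, with $i\in\{1,2\}$ unknown. Condition on the state sequence $(z_t)$ and pick $\bar z_t\ne z_t$. Let user $t$ answer $(\mathbb 1\{a=i\},z_{t+1})$ in state $z_t$ and $(0,\bar z_{t+1})$ elsewhere. Changing the first response to $(0,\bar z_2)$ makes all observations independent of $i$. Pure DP on tables therefore forces regret $\Omega(e^{-2\varepsilon}T)$.

An MDP $\nu=(P_x)_{x\in\mathcal X}$ draws independent cards $X_{x,i}\sim P_x$. It has mean rewards $r(x)$ and a transition kernel $p(\cdot|x)$. The kernel has *diameter at most $D$* if, for all $s\ne z$, some rule leads from $s$ to $z$ in expected time at most $D$. We take $D$ to be an integer. We use two standard facts.

**Lemma 1.4** (Group privacy [DR14]). *If the agent is $(\varepsilon,\delta)$-DP and $X,X'$ differ in at most $d$ cards, then $\mathbb P_X[E]\le e^{d\varepsilon}(\mathbb P_{X'}[E]+d\delta)$.*

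**Lemma 1.5** (Bellman equation [Put94; BT09]). *Let $g^*$ be the optimal average reward of an MDP of diameter at most $D$. There is $h:\mathcal S\to[0,D]$ such that the gaps*
$$\Delta(s,a):=g^*+h(s)-r(s,a)-\textstyle\sum_{s'}p(s'|s,a)h(s')$$
*satisfy $\min_a\Delta(s,a)=0$ for every $s$. In particular, $0\le\Delta\le D+1$.*

**Minimax regret.** The regret is $\mathcal R_{\nu,\mathcal M}(T):=Tg^*-\mathbb E\sum_{t\le T}r_t$. For a class $\mathcal P$ of kernels, define
$$\mathcal R^{\rm minimax}_{\varepsilon,\delta}(\mathcal P,T):=\inf_{\mathcal M}\ \sup_{\nu,s_1}\ \mathcal R_{\nu,\mathcal M}(T).$$
The infimum is over $(\varepsilon,\delta)$-DP agents. The supremum is over start states and over MDPs with a kernel in $\mathcal P$ and arbitrary rewards.

**Definition 1.6** (Open-loop exploration). A *$(u,\beta)$-explorer* for $\mathcal P$ is a distribution over sequences of $u$ rules with the following property. For every $p\in\mathcal P$ and all $s\neq z$, a sequence drawn in advance and played from $s$ reaches $z$ with probability at least $\beta$. The *open-loop time* $\tau(\mathcal P)$ is the least $u$ for which a $(u,1/2)$-explorer exists.

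For example, if uniformly random actions reach every state in expected time at most $t_0$, then $\tau(\mathcal P)\le\lceil2t_0\rceil$.

**Main results.** Below, $C$ is an absolute constant and $\mathrm{poly}$ is a fixed polynomial in $S,A,D$ and $\log T$.

**Theorem 1.7** (Every class). *Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/(64A)$. For every nonempty class $\mathcal P$ of kernels of diameter at most $D$, and every $T$,*
$$\frac{\min\{T,\tau(\mathcal P)\}}{40S^2D}-D\ \le\ \mathcal R^{\rm minimax}_{\varepsilon,\delta}(\mathcal P,T)\ \le\ C\sqrt{DSAT\log(SAT)}+\frac{\tau(\mathcal P)^3}{\varepsilon^3}\,\mathrm{poly}.$$

Fix $\varepsilon$ and $c\in(0,1/2)$. By Theorem 1.7, a family of classes admits private regret $(SAD)^{O(1)}T^{1-c}$ if and only if its open-loop time is $(SAD)^{O(1)}$. For the "only if" direction, take $T=\tau(\mathcal P)$.

**Theorem 1.8** (All communicating MDPs). *Let $\varepsilon,\delta$ be as above, let $D\ge S\ge11$, and let $\mathcal P_D$ contain all kernels of diameter at most $D$. Then*
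$$\frac1{4S}\min\Big\{T,\frac{A^{S-2}}{32\varepsilon}\Big\}-1\ \le\ \mathcal R^{\rm minimax}_{\varepsilon,\delta}(\mathcal P_D,T)\ \le\ C\sqrt{DSAT\log(SAT)}+\frac{A^S}{\varepsilon^3}\,\mathrm{poly}.$$

Even without privacy, the minimax regret over $\mathcal P_D$ is $\Omega(\sqrt{DSAT})$ when $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$ [JOA10]. In that range the leading term is optimal up to the square root of a logarithm. The factor $A^S$ is optimal up to polynomial factors. We do not determine the best powers of $\tau$ and $1/\varepsilon$.

The upper bounds extend to rewards in $[0,1]$ by rounding each card independently at random. They also hold under $\rho$-zCDP for $0<\rho\le1/2$, with $\varepsilon=\sqrt{2\rho}$ [BS16].

## 2 Warm Up: Combination Lock Case

We begin with one family of deterministic MDPs, which gives the lower bound of Theorem 1.8.

Our starting point is [Zho]. There, a bandit lower bound of order $A/(\varepsilon+\delta)$ is derived by applying group privacy to a truncated reward tape; the truncation also appears in the non-private proof of [Sli19]. Published regret bounds for private tabular RL concern episodes [VBKW20; CZ22; QW23]. Their privacy terms are polynomial, for instance $\widetilde O(S^2AH^3/\varepsilon)$ for episodes of length $H$ in [QW23]. Luu [Luu26] revisits the episodic lower bounds and shows that it matters whether a user's own action is public. In all episodic work, the protocol guarantees a reset between users.

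Privacy for uncontrolled Markov chains is studied in [SWC17; GGU26]. Liu and Brunskill [LB18] give conditions under which random exploration suffices without privacy, and they recall the classical lock on which it fails. We know of no published regret bound for private RL without resets.

The new difficulty is that one card can send the system to a state $z$, while the unread cards at $z$ can be rewritten as a trap at no privacy cost. A private agent must therefore behave almost independently of its data until it has visited every state.

Let $\mathbb Q_z$ be the law of the rules when every user responds $(0,z)$. It depends only on the agent, $s_1$ and $z$.

**Lemma 2.1.** *Fix an $(\varepsilon,\delta)$-DP agent, a tape $X$, a state $z\ne s_1$, and integers $K\ge1$ and $u\le T$. Let $E$ be the set of rule sequences whose run on $X$ has $s_{t+1}=z$ for at least $K$ rounds $t\le u$. With $d=1+A(K-1)$,*
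$$\mathbb P_X[E]\le e^{d\varepsilon}\big(\mathbb Q_z[E]+Ad\delta\big).$$

*Proof.* Obtain $X'$ from $X$ by writing $(0,z)$ on every card of state $z$ with index at least $K$. Obtain $X^a$ from $X'$ by also writing $(0,z)$ on the remaining cards of $z$ and on the first card of $(s_1,a)$. Then
$$\mathbb P_X[E]\overset{(a)}{\le}\sum_a\mathbb P_{X'}[E,\ y_1(s_1)=a]\overset{(b)}{\le}e^{d\varepsilon}\sum_a\big(\mathbb P_{X^a}[E,\ y_1(s_1)=a]+d\delta\big)\overset{(c)}{=}e^{d\varepsilon}\big(\mathbb Q_z[E]+Ad\delta\big).$$
Step (a) holds because the runs on $X$ and $X'$ agree up to the $K$-th arrival at $z$. Step (b) is Lemma 1.4. Step (c) holds because, on $X^a$ with first action $a$, every response is $(0,z)$. ∎

*Proof of the lower bound in Theorem 1.8.* The states are $1,\dots,S$, with $s_1=1$ and $z=S$. Fix a code $c\in\mathcal A^{S-1}$. In a state $i<S$, the action $c_i$ leads to $i+1$ and every other action leads to $1$. In state $S$, every action pays $1$ and leads to state $1$. All other rewards are zero. The diameter is $S-1$, we have $g^*=1/S$, and no run earns more than $T/S$.

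Set
$$K=\min\Big\{1+\Big\lfloor\frac1{A\varepsilon}\Big\rfloor,\Big\lceil\frac{32T}{A^{S-1}}\Big\rceil\Big\},\qquad u=\min\Big\{T,\Big\lfloor\frac{KA^{S-1}}{32}\Big\rfloor\Big\},$$
and let $E_c$ be the event of Lemma 2.1 for the code $c$.

An arrival at $z$ in round $t$ requires $y_{t-S+1+i}(i)=c_i$ for all $i<S$. For fixed rules and a uniform code, this has probability $A^{-(S-1)}$. Since $\mathbb Q_z$ does not depend on $c$, Markov's inequality gives a code with $\mathbb Q_z[E_c]\le1/32$. Also $d\le2/\varepsilon$, so Lemma 2.1 yields
$$\mathbb P[E_c]\le e^2(1/32+1/32)\le1/2.$$

Outside $E_c$, the total reward is at most $K+(T-u)/S$. For $S\ge11$ we have $A^{S-1}\ge64S$, and hence $K\le32u/A^{S-1}+1\le u/(2S)+1$. The regret is thus at least
$$\tfrac12(u/S-K)\ge u/(4S)-\tfrac12.$$
Finally, $u\ge\min\{T,A^{S-2}/(32\varepsilon)\}-1$. ∎

A non-private agent learns this lock within $S^2A$ rounds by trying the actions in order.

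The proof used tapes with traps, and it used the publication of deterministic rules. The next result shows that exponential hardness needs neither.

**Proposition 2.2.** *For odd $S\ge3$, there are a family of deterministic MDPs of diameter less than $S$ and two responses of the first user with the following property. Let an agent publish randomized rules $\pi_t(\cdot|\cdot)$, with actions drawn from them by fresh unpublished coins. Suppose only that, in each MDP of the family, the two responses lead to $(\varepsilon,1/4)$-indistinguishable laws of $(\pi_t)_{t\le T}$, where $\varepsilon\ge0$. Then, on some MDP of the family, the regret is at least*
$$\tfrac12\big\lfloor\min\{T,\ e^{-\varepsilon}A^{(S-1)/4}/16\}\big\rfloor .$$

*Proof.* Let $l=(S-1)/2$. Take a start state and two locks, with states $(i,1),\dots,(i,l)$ and codes $c^i\in\mathcal A^l$ for $i=1,2$. A wrong action in lock $i$ leads to $(i,1)$. The start state leads to $(1,1)$, opening lock 1 leads to $(2,1)$, and opening lock 2 leads to the start state. The reward is $1$ in lock 2 and $0$ elsewhere, so $g^*=1$.

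Under $\mathbb P_i$, the codes are uniform and the first user responds $(0,(i,1))$. Thus $\mathbb P_1$ describes the true run. Put $\lambda=A^{-l/2}$ and
$$w_i(t)=\textstyle\prod_{j\le l}\pi_{t-l+j}\big(c^i_j\mid(i,j)\big).$$
Let $O_i$ be the first round in which lock $i$ opens, and let $\sigma_i$ be the first $t\ge l$ with $w_i(t)>\lambda$. For $u\le T$,
$$\mathbb P_i[O_i\le u,\ O_i<\sigma_i]\overset{(a)}{\le}u\lambda,\qquad\mathbb P_i[\sigma_{3-i}\le\min\{O_i,u\}]\overset{(b)}{\le}u\lambda. \tag{1}$$
For (a), successive conditioning gives $\mathbb E_i[\mathbb 1\{O_i=t\}/w_i(t)]\le1$. For (b), the rules up to round $O_i$ are independent of $c^{3-i}$, and the average of $w_{3-i}(t)$ over that code is $\lambda^2$. In both cases we then apply Markov's inequality and sum over $t$.

Given the codes, $F=\{\sigma_1\le\min\{\sigma_2,u\}\}$ is an event about the published rules. It implies one of the two events in (1) for $i=2$, so $\mathbb P_2[F]\le2u\lambda$. The event $\{O_1\le u\}$ implies $F$ or one of the two events for $i=1$. Therefore
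$$\mathbb P_1[O_1\le u]\le2u\lambda+2e^\varepsilon u\lambda+1/4 .$$
For $u=\lfloor\min\{T,e^{-\varepsilon}/(16\lambda)\}\rfloor$ this is at most $1/2$. The average regret is then at least $u/2$. ∎

## 3 General Case: Lower Bound

We now turn any private agent with small regret into an open-loop explorer.

*Proof of the lower bound in Theorem 1.7.* Fix an $(\varepsilon,\delta)$-DP agent with worst-case regret $R$. The zero reward shows that $R\ge0$. Let $u=\lceil4D(R+D)\rceil$. If $u>T$, then $R\ge T/(4D)-D$ and we are done. Assume $u\le T$.

**Claim 3.1.** *For all $s\ne z$, there is a distribution over sequences of $u$ rules that leads from $s$ to $z$ with probability at least $1/8$ under every $p\in\mathcal P$.*

To prove the claim, start the agent in $s$. Fix $p\in\mathcal P$, and let the reward be $1$ in state $z$ and $0$ elsewhere. One can return to $z$ in expected time at most $D+1$, so $g^*\ge1/(2D)$.

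Let $\sigma$ be the minimum of $u$ and the first $t$ with $s_{t+1}=z$. No reward is earned in the first $\sigma$ rounds. By Lemma 1.5, each term $r_t+h(s_{t+1})-h(s_t)-g^*$ has nonpositive conditional mean. Summing over $t>\sigma$ bounds the expected total reward by $g^*(T-\mathbb E\sigma)+D$. Hence
$$R\ \ge\ g^*\,\mathbb E\sigma-D\ \ge\ \frac u{2D}\,\mathbb P[z\text{ is not reached in }u\text{ rounds}]-D.$$
So the agent reaches $z$ within $u$ rounds with probability at least $1/2$.

For a tape $X$, let $E_X$ be the event of Lemma 2.1 with $K=1$. Averaging that lemma over the random tape gives
$$\mathbb E_X\mathbb Q_z[E_X]\ \ge\ e^{-\varepsilon}\,\mathbb E_X\mathbb P_X[E_X]-A\delta\ \ge\ \frac1{2e}-\frac1{64}\ \ge\ \frac18 .$$
The left side is the probability of reaching $z$ with the first $u$ rules of a sample from $\mathbb Q_z$, drawn independently of the tape. The law $\mathbb Q_z$ does not depend on $p$, which proves the claim.

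Mixing these distributions uniformly over $(s,z)$ gives a $(u,1/(8S^2))$-explorer. Concatenating $8S^2$ independent samples gives an $(8S^2u,1/2)$-explorer. Thus $\tau(\mathcal P)\le8S^2u\le40S^2D(R+D)$. ∎

## 4 General Case: Upper Bound

**Theorem 4.1.** *Let $0<\varepsilon\le1$, and let $\mathcal P$ be a class of kernels of diameter at most $D$. Given $T$, $D$ and a $(u,\beta)$-explorer for $\mathcal P$, there is an $(\varepsilon,0)$-DP agent whose regret on every MDP with a kernel in $\mathcal P$ is at most*
$$C\sqrt{DSAT\log(SAT)}+\frac{u^3}{\beta\varepsilon^3}\,\mathrm{poly}.$$

The upper bound of Theorem 1.7 is the case $(u,\beta)=(\tau(\mathcal P),1/2)$. For Theorem 1.8, hold one uniformly random rule for $2D$ rounds. With probability at least $A^{-S}$ it is a fastest rule from $s$ to $z$. By Markov's inequality, this is a $(2D,A^{-S}/2)$-explorer for $\mathcal P_D$.

A histogram of the first $m(x)$ cards of each pair $x$ has small sensitivity. The difficulty is that one card can decide whether those cards are ever read. We show that, if every pair is played at a predictable rate, each change can destroy only a thin final layer of the data. We then design near-optimal policies with such rates.

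Several ingredients come from earlier work. The release combines the exponential mechanism [MT07] with a distance to instability [DL09]. The planner uses a log-barrier over occupancy measures [LLWZ20], in the manner of inverse gap weighting [AL99; SX22]. Variance bounds such as (F4) below are standard in average-reward RL [ZJ19; BZ24]. Claim 4.4 is related to entrywise perturbation bounds for Markov chains [OCi93].

**Flows.** For $G\in\mathbb R_+^{\mathcal X}$, write $|G|=\sum_xG(x)$ and $G(s)=\sum_aG(s,a)$. For a positive vector $m$, write $c_m(G)=\sum_xG(x)/m(x)$. Given a kernel $q$, call $G$ a *$q$-flow* if $G(s)=\sum_xG(x)q(s|x)$ for all $s$. The *policy* of a positive flow is $\pi(a|s)=G(s,a)/G(s)$. A *cut* is a nonempty proper subset of $\mathcal S$.

Let $v(x)$ be the variance of $r+h(s')$ for $(r,s')\sim P_x$. The true kernel $p$ has four properties.

- **(F1)** Every $p$-flow has $\langle G,\Delta\rangle=g^*|G|-\langle G,r\rangle\le|G|$. A stationary distribution of a rule with zero gaps gives a $p$-flow $G^*$ with $|G^*|=1$ and $\langle G^*,\Delta\rangle=0$.
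- **(F2)** For each $x=(s,a)$ there is a $p$-flow $U_x$ with $U_x(x)\ge1$ and $|U_x|\le2D$. Take the expected counts of playing $x$ and returning to $s$ as fast as possible.
- **(F3)** Every cut $V$ contains a state $s$ with an action $a$ such that $p(V^c|s,a)\ge1/D$. Otherwise, leaving $V$ would take expected time more than $D$.
- **(F4)** Every $p$-flow has $\langle G,v\rangle\le9D|G|$.

To check (F4), let $p_xh$ be the mean of $h(s')$ under $p(\cdot|x)$. Flow conservation and (F1) give
$$\sum_xG(x)\mathrm{Var}_x(h)=\sum_{x=(s,a)}G(x)\big(h(s)^2-(p_xh)^2\big)\le2D\langle G,\Delta+1\rangle\le4D|G|.$$
Now use $v(x)\le\frac12+2\mathrm{Var}_x(h)$.

**Parameters.** Let $n=SA$, $J=\lfloor\log_2T\rfloor+1$ and $\mathcal Y=\{0,\dots,T\}^{\mathcal X\times\mathcal O}$. With $C_0=480$ and $C_1=10^4C_0$, set
$$\begin{gathered}
k=\lceil(2J/\varepsilon)\log(JT|\mathcal Y|)\rceil,\qquad \ell=\log(2nT^2),\qquad b=12k,\\
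B=576S^2Db,\qquad W=8nDB,\qquad\Gamma_0=C_1DW,\qquad \eta=1/(7200nJk),\\
\Lambda=\big\lceil\log\big(4T^2(2^S+n)|\mathcal Y|^J(2nST+1)^k\big)\big\rceil,\qquad\Lambda_*=16000S^2\Lambda/\eta^2,\\
\phi_0=\beta/(8Au^2),\qquad M_0=\lceil4(\Lambda_*+\Gamma_0)/\phi_0\rceil,\qquad\Gamma=120D^2uM_0 .
\end{gathered}$$
Note that $\Lambda\ge k\ge\max\{S,\log(2^{S+1}nT^2)\}$. Moreover, $k=O(nSJ^2/\varepsilon)$ and $\Lambda=O(k\log(nT))$. Consequently,
$$Jn\Gamma\le u^3\beta^{-1}\varepsilon^{-3}\,\mathrm{poly}. \tag{2}$$
If $T<uM_0+n\Gamma$, a constant rule already proves the theorem. We assume $T\ge uM_0+n\Gamma$ from now on.

**The private release.** Fix rules $y_1,\dots,y_t$, and let $o(X)\in\mathcal O^t$ be the responses they produce on a tape $X$. Two response sequences are *adjacent* if they equal $o(Y)$ and $o(Y')$ for some neighboring tapes $Y,Y'$.

Fix a *quota* $m$, which is a vector of positive integers indexed by $\mathcal X$. A sequence $o$ is *complete* if every pair $x$ is played at least $m(x)$ times. In that case, let $H(o)\in\mathcal Y$ be the histogram of the first $m(x)$ responses at each $x$. Let $\mathrm{dist}(o)$ be the distance in the adjacency graph from $o$ to the incomplete sequences. The agent can compute it by exhaustive search, without seeing any unread card.

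For $\hat H\in\mathcal Y$, define
$$\mathrm{score}(o,\hat H)=\min\Big\{\mathrm{dist}(o),\ \big(k-\tfrac12\|\hat H-H(o)\|_1\big)_+\Big\},$$
with value $0$ if $o$ is incomplete. The procedure $\mathrm{Release}(m)$ samples $\hat H$ with probability proportional to $\exp(\frac{\varepsilon}{2J}\mathrm{score}(o,\hat H))$. It returns the strictly positive model $\hat P_x\propto\hat H(x,\cdot)+1$, whose kernel and mean rewards we denote by $\hat p$ and $\hat r$.

**Claim 4.2.** *For fixed rules and quota, $\mathrm{Release}(m)$ is $(\varepsilon/J,0)$-DP on tapes. If $\mathrm{dist}(o)\ge k$, then $\|\hat H-H(o)\|_1\le2k$ with probability at least $1-1/(JT)$.*

*Proof.* Consider two adjacent sequences. If both are complete, their histograms differ by at most $2$ in $\ell_1$, so their scores differ by at most $1$. If one is incomplete, both scores lie in $[0,1]$. The score thus has sensitivity $1$, which gives privacy [MT07].

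If $\mathrm{dist}(o)\ge k$, then $H(o)$ has score $k$. The outputs of score $0$ have total probability at most $|\mathcal Y|e^{-\varepsilon k/(2J)}\le1/(JT)$. ∎

A step in the adjacency graph may change one card and rewrite all unread cards. The next claim limits the damage done by $k$ such steps. Let $N^Y(t')\in\mathbb N^{\mathcal X}$ count the cards read in the first $t'$ rounds on the tape $Y$, under the fixed rules. Inequalities between vectors are coordinatewise.

**Claim 4.3** (Erosion). *Let $t=t_0\ge t_1\ge\dots\ge t_k$. Suppose that all tapes $X',X''$ within Hamming distance $k$ of $X$ satisfy*
$$N^{X'}(t_{i+1})\le N^{X''}(t_i)\quad(0\le i<k),\qquad N^{X'}(t_k)\ge m .$$
*Then $\mathrm{dist}(o(X))>k$.*

*Proof.* Let $o(X)=o^0,o^1,\dots$ be a path of length at most $k$. We construct tapes $X^i$, within distance $i$ of $X$, such that $o^i$ and $o(X^i)$ agree in the first $t_i$ rounds. This shows that every $o^i$ is complete.

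Start with $X^0=X$. Let $o^i=o(Y)$ and $o^{i+1}=o(Y')$ for neighboring tapes $Y,Y'$. By induction, $Y$ and $X^i$ agree on the set $I$ of cards read on $X^i$ in the first $t_i$ rounds. Obtain $X^{i+1}$ from $X^i$ by copying the card of $Y'$ that differs from $Y$. Then $Y'$ and $X^{i+1}$ agree on $I$.

By hypothesis, the first $t_{i+1}$ rounds on $X^{i+1}$ read only cards in $I$. These rounds are therefore the same on $Y'$. ∎

**The agent.** A *block* is a finite sequence of rules. An *exploration block* is drawn as follows. With probability $1/2$, it is one constant rule with a uniform action. Otherwise, it is a sample from the explorer, truncated at an independent uniform length in $\{1,\dots,u\}$.

> **Algorithm 2** Private Agent
>
> 1. Play $M_0$ independent exploration blocks. Set $\hat P\leftarrow\mathrm{Release}(m)$ with $m\equiv\Gamma_0$.
> 2. **for** epochs $j=0,1,\dots$ **do**
> 3. &emsp; Set $L_j=2^jn\Gamma$ and $\gamma_j=\max\{\Gamma,\sqrt{C_1D\ell L_j/n}\}$.
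> 4. &emsp; Let $F_j$ maximize $\langle F,\hat r\rangle+\gamma_j\sum_x\log F(x)$ over $\hat p$-flows with $|F|=L_j$. Let $\pi_j$ be its policy.
> 5. &emsp; In each round of the epoch, publish a rule with independent entries $y_t(s)\sim\pi_j(\cdot|s)$.
> 6. &emsp; If fewer than $3L_j$ rounds remain at the start of the epoch, continue it until time $T$. Otherwise, end it after $L_j$ rounds and set $\hat P\leftarrow\mathrm{Release}(\lceil F_j/8\rceil)$.
> 7. **end for**

Each release uses the whole history so far. Epoch $j$ lasts between $L_j$ and $3L_j$ rounds, so there are at most $J$ epochs and $J$ releases.

**Privacy.** Draw in advance the exploration blocks and the uniform variables used to sample the rules. Given this randomness, the rules and quotas are determined by the earlier releases. Claim 4.2 and adaptive composition [DR14] show that the agent is $(\varepsilon,0)$-DP. This holds for all tapes, with no assumption on the environment.

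**Predictable counts.** For a Markov kernel $\kappa$ on $\mathcal S$ and $N\in\mathbb R_+^{\mathcal S}$, write $N[V]=\sum_{s\in V}N(s)\kappa(V^c|s)$.

**Claim 4.4.** *Let $\mu$ be an invariant measure of $\kappa$ with $\mu[V]\ge\Phi>0$ for every cut $V$. Let $N$ have the same mass as $\mu$, and put $f=N/\mu$. Suppose that, for some $\theta,\zeta\ge0$,*
$$N[V]\le(1+\theta)N[V^c]+\zeta\max f\quad\text{for every cut }V.$$
*If $\xi:=S(\theta+\zeta/\Phi)\le1/2$, then $1-\xi\le f\le1+2\xi$.*

*Proof.* Order the states so that $f_1\ge\dots\ge f_S$, and let $V$ contain the first $i$ of them. Invariance gives $\mu[V]=\mu[V^c]$. The hypothesis then implies
$$f_i\,\mu[V]\le(1+\theta)f_{i+1}\,\mu[V]+\zeta f_1,$$
so $f_i-f_{i+1}\le(\theta+\zeta/\Phi)f_1$. Summing yields $f_S\ge(1-\xi)f_1$. Since $f_S\le1\le f_1$, the claim follows. ∎

Consider a distribution over blocks of length at most $\bar u$. Let $\kappa$ be the kernel from the start to the end of a block in the true MDP, and let $\mu$ be its stationary distribution. Let $w(x)$ be the expected number of plays of $x$ in a block started from $\mu$. We say the blocks have *rate* $\phi>0$ if $\mu[V]\ge\phi$ for all cuts and $w\ge\bar u\phi$.

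Exploration blocks have rate $\phi_0$, with $\bar u=u$. Indeed, $\kappa(z|s)\ge\beta/(2u)$ for $s\ne z$. One side of any cut has mass at least $1/2$, so $\mu[V]=\mu[V^c]\ge\beta/(4u)$. Also $w(s,a)\ge\mu(s)/(2A)\ge\beta/(8Au)$.

An *edit* overwrites at most $k$ specified cards with specified values.

**Claim 4.5.** *Fix an edit and apply it to the random tape. After a prefix of rules independent of the tape, play $M$ fresh independent blocks of rate $\phi$, where $M\phi\ge\Lambda_*$. Let $Z$ count the plays of each pair during these blocks. With probability at least $1-2(2^S+n)e^{-\Lambda}$,*
$$(1-\eta)Mw\le Z\le(1+\eta)Mw .$$

*Proof.* Let $\Sigma$ be a sum of adapted $[0,1]$-valued variables, and let $\bar\Sigma$ be the sum of their conditional means. For $\theta\in(0,1]$, we have $\mathbb E\exp(\pm\theta(\Sigma-\bar\Sigma)-\theta^2\bar\Sigma)\le1$. Hence $|\Sigma-\bar\Sigma|\le\theta\bar\Sigma+\Lambda/\theta$, except with probability $2e^{-\Lambda}$.

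Associate with each block a shadow run. It follows the actual run until an edited card is met, and then finishes the block with auxiliary independent responses. Given the past, the shadow has the law of a block in the true MDP. At most $k\le\Lambda$ blocks differ from their shadows. So, for any $[0,1]$-valued statistic of a block,
$$|\Sigma-\bar\Sigma|\le\theta\bar\Sigma+2\Lambda/\theta \tag{3}$$
except with probability $2e^{-\Lambda}$. Here $\Sigma$ is the actual sum, and $\bar\Sigma$ is computed in the true MDP from the actual starting states.

Take $\theta=\eta/(80S)$, and let $N(s)$ count the blocks that start in $s$. Apply (3) to the indicator that a block starts in $V$ and ends in $V^c$, for which $\bar\Sigma=N[V]$. The numbers of crossings in the two directions differ by at most one. Therefore
$$N[V]\le(1+4\theta)N[V^c]+10\Lambda/\theta .$$
Claim 4.4 applies to the measure $M\mu$ with $\xi\le\eta/10$. Thus $N$ is within a factor $1\pm\eta/5$ of $M\mu$.

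Now apply (3) to the number of plays of $x$ divided by $\bar u$. We obtain
$$|Z(x)-Mw(x)|\le(\eta/5+2\theta)Mw(x)+2\bar u\Lambda/\theta\le\eta Mw(x),$$
where the last step uses $Mw(x)\ge\bar u\Lambda_*$. ∎

**Planning in the estimated model.** Let $e(x)$ be the mean of $r+h(s')$ under $\hat P_x$ minus its mean under $P_x$. Call $\hat P$ *$m$-accurate* if
$$q(V|x)\le(1+\theta)q'(V|x)+\frac b{\theta m(x)},\qquad|e(x)|\le\sqrt{\frac{2\ell v(x)}{m(x)}}+\frac{bD}{m(x)} \tag{4}$$
for all $x$, all $V\subseteq\mathcal S$, all $\theta\in(0,1]$, and both orderings $(q,q')$ of $p$ and $\hat p$.

**Claim 4.6** (Transfer). *Let $\hat P$ be positive and $m$-accurate, with $m\ge W$. Let $(q,q')$ be either ordering of $p$ and $\hat p$, and let $G\ne0$ be a $q$-flow.*

*(i) If $\min G\ge Bc_m(G)$, then the $q'$-flow with the same policy and mass lies between $G/2$ and $2G$.*

*(ii) In general, there is a $q'$-flow $G'\ge G/2$ with $|G|\le|G'|\le2|G|$ such that, for all $\psi\ge0$,*
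$$\langle G',\psi\rangle\le2\langle G,\psi\rangle+2W\|\psi\|_\infty c_m(G).$$

*Proof.* (i) Let $G'$ be the flow in question. Let $\kappa$ be the state kernel of the common policy under $q$, and set $\mu(s)=G(s)$ and $N(s)=G'(s)$. By (F3) and (4) with $\theta=1$, every cut has $\mu[V]\ge\min G/(4D)$.

The flow $G'$ crosses each cut equally in both directions under $q'$. Applying (4) twice, and using $c_m(G')\le c_m(G)\max f$, gives
$$N[V]\le(1+3\theta)N[V^c]+(3b/\theta)\,c_m(G)\max f .$$
With $\theta=1/(12S)$, Claim 4.4 applies with $\xi\le1/2$.

(ii) The $p$-flow $\sum_xU_x$ is at least $1$ everywhere and has mass at most $2nD$. It satisfies the hypothesis of (i). Transferring and doubling it shows that, for either choice of $q$, there is a $q$-flow $U\ge1$ with $|U|\le4nD$.

Let $G^+=G+2Bc_m(G)U$. The added mass is at most $Wc_m(G)\le|G|$, so $c_m(G^+)\le2c_m(G)$. Hence (i) applies to $G^+$, and we take $G'$ to be its transfer. ∎

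**Claim 4.7** (Planning). *Let $\alpha\in(0,1]$, $\gamma\ge\Gamma_0$ and $\gamma\alpha\ge C_1D\ell$. Put $L=n\gamma/\alpha$ and $\psi=\Delta+\alpha$. Suppose that $\hat P$ is positive and $m$-accurate, and that*
$$\gamma c_m(G)\le C_0\langle G,\psi\rangle\quad\text{for all }p\text{-flows }G. \tag{5}$$
*Let $F$ maximize $\langle F,\hat r\rangle+\gamma\sum_x\log F(x)$ over $\hat p$-flows of mass $L$. Let $\bar F$ be the $p$-flow with the same policy and mass. Then:*

*(i) $\gamma c_F(G)\le15\langle G,\psi\rangle$ for all $p$-flows $G$;*

*(ii) $\langle F,\psi\rangle\le15n\gamma$;*

*(iii) $F\ge\gamma/(60D)$ and $F/2\le\bar F\le2F$.*

*Proof.* By (F1) and (F2), $\langle U_x,\psi\rangle\le4D$. So (5) gives $m\ge\gamma/(4C_0D)\ge W$, and Claim 4.6 applies. We write $G'$ for the transfer of $G$ from Claim 4.6(ii), and note that $\psi\le3D$.

For a $\hat p$-flow $G$,
$$\gamma c_m(G)\le2\gamma c_m(G')\le4C_0\langle G,\psi\rangle+12C_0DWc_m(G).$$
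Since $\gamma\ge C_1DW$, the last term can be absorbed. Thus flows of either model satisfy
$$\gamma c_m(G)\le8C_0\langle G,\psi\rangle,\qquad\text{and hence}\qquad\langle G',\psi\rangle\le3\langle G,\psi\rangle. \tag{6}$$

Next, (F4) gives $\langle G,v\rangle\le2\langle G',v\rangle\le36D|G|$ for every $\hat p$-flow $G$. Therefore
$$\langle G,|e|\rangle\overset{(a)}{\le}\sqrt{72\ell D|G|\,c_m(G)}+bD\,c_m(G)\overset{(b)}{\le}\Big(\sqrt{\frac{576C_0\ell D}{\gamma\alpha}}+\frac{8C_0bD}{\gamma}\Big)\langle G,\psi\rangle\le\tfrac12\langle G,\psi\rangle .$$
Step (a) uses (4) and Cauchy–Schwarz. Step (b) uses (6) and $\alpha|G|\le\langle G,\psi\rangle$.

Define $\lambda(G)=(g^*+\alpha)|G|-\langle G,\hat r\rangle$. For a $\hat p$-flow, conservation gives $\lambda(G)=\langle G,\psi-e\rangle$. Hence
$$\tfrac12\langle G,\psi\rangle\le\lambda(G)\le\tfrac32\langle G,\psi\rangle .$$
Optimality of $F$ implies $\langle G-F,\hat r+\gamma/F\rangle\le0$ for every $\hat p$-flow of mass $L$. After rescaling, every $\hat p$-flow satisfies
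$$\gamma c_F(G)+\lambda(F)\frac{|G|}L\le\lambda(G)+\alpha|G|\le\tfrac52\langle G,\psi\rangle. \tag{7}$$

For (i), apply (7) to the transfer of a $p$-flow $G$. Together with (6) and $\lambda(F)\ge0$, this gives
$$\gamma c_F(G)\le2\gamma c_F(G')\le5\langle G',\psi\rangle\le15\langle G,\psi\rangle.$$

For (ii), apply (7) to the transfer of $G^*$. It has mass at least $1$, and its inner product with $\psi$ is at most $3\alpha$. So $\langle F,\psi\rangle\le2\lambda(F)\le15\alpha L$.

For (iii), taking $G=U_x$ in (i) gives $F\ge\gamma/(60D)$. By (6) and (ii), $c_m(F)\le120C_0n$. Thus $Bc_m(F)\le15C_0W/D\le\min F$, and Claim 4.6(i) applies. ∎

*Proof of Theorem 4.1.* Privacy was proved above. Call the exploration period and the epochs *phases*. Within an epoch, each round is one block. We use three events.

- **(E1)** Every release made with $\mathrm{dist}(o)\ge k$ has $\|\hat H-H(o)\|_1\le2k$. By Claim 4.2, this fails with probability at most $1/T$.
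- **(E2)** For every $x$ and $i\le T$, the first $i$ cards of $x$ estimate each $p(V|x)$ within $\sqrt{2kp(V|x)/i}+k/i$. They also estimate the mean of $r+h(s')$ within $\sqrt{2\ell v(x)/i}+2D\ell/i$. By Bernstein's inequality and a union bound, this fails with probability at most $2/T$.
- **(E3)** Claim 4.5's conclusion holds for every edit, every possible list of release outputs, and every initial segment of a phase that meets its rate condition.

To bound the failure probability of (E3), fix a list in $\mathcal Y^J$ and substitute it for the release outputs. The randomness drawn in advance then produces rules that are independent of the tape. There are at most $T$ segments in the exploration phase. Conditionally on its blocks, there are at most $T$ segments in the epochs. There are at most $(2nST+1)^k$ edits. By the choice of $\Lambda$, (E3) fails with probability at most $1/T$. Since it covers all lists, it covers the rules that the agent actually plays.

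Assume from now on that all three events hold.

**When a release is accurate.** Consider a release with quota $m$ at the end of a phase of $M$ blocks. Call $\bar F=Mw$ the *nominal count* of that phase. We claim that the release is $m$-accurate under three conditions:

1. Every phase so far has (number of blocks) $\times$ (rate) $\ge2\Lambda_*$.
2. The nominal counts of all phases so far sum to at most $900nJ\bar F$.
3. The quota satisfies $m\le\bar F/3$.

Let $t_i$ be the end of block $M-i\lfloor M/(2k)\rfloor$ of the phase, for $0\le i\le k$. The nominal counts at consecutive times $t_i$ differ by at least $\bar F/(4k)$. By (E3), on any edited tape, the cumulative counts at each $t_i$ deviate from their nominal values by at most
$$900nJ\eta\bar F=\bar F/(8k).$$
The counts at $t_k$ are at least $(1-\eta)\bar F/2\ge m$. Claim 4.3 therefore gives $\mathrm{dist}(o)>k$.

By (E1), $\hat P_x$ is within $2(2k+2S)/m(x)\le8k/m(x)$ in $\ell_1$ of the empirical law of the first $m(x)$ cards. Combining this with (E2) gives the second inequality of (4). It also gives
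$$|\hat p(V|x)-p(V|x)|\le\frac\theta2\,p(V|x)+\frac{6k}{\theta m(x)},$$
which implies the first inequality of (4) for both orderings.

**Induction over epochs.** The exploration phase meets conditions 1–3, because $M_0w\ge M_0\phi_0\ge4(\Lambda_*+\Gamma_0)$. So the first release is accurate.

Let $\alpha_j=n\gamma_j/L_j$. Then $\alpha_0=1$, $\gamma_0=\Gamma$, and
$$\gamma_j\le\gamma_{j+1}\le2\gamma_j,\qquad\alpha_j/2\le\alpha_{j+1}\le\alpha_j,\qquad\gamma_j\alpha_j\ge C_1D\ell .$$
We show that conclusions (i)–(iii) of Claim 4.7 hold for every $F_j$, with parameters $(\gamma_j,\alpha_j)$.

For $j=0$, the quota $m\equiv\Gamma_0$ satisfies (5) with $(\gamma,\alpha)=(\Gamma_0,1)$. Multiplying $\gamma$ and $L$ by $\Gamma/\Gamma_0$ multiplies the maximizer by the same factor and preserves (i)–(iii).

Suppose the conclusions hold up to epoch $j$, and that this epoch ends with a release. Its nominal count is $\bar F_j$. For each $i\le j$, conclusion (iii) gives $\bar F_i\ge DuM_0$. By (F3), epoch $i$ then has rate at least $uM_0/L_i$, which verifies condition 1. Condition 3 holds because $\lceil F_j/8\rceil\le\bar F_j/4+1\le\bar F_j/3$.

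For condition 2, let $i<j$. Then
$$\gamma_j\frac{\bar F_i(x)}{F_j(x)}\overset{(a)}{\le}15\langle\bar F_i,\Delta+\alpha_j\rangle\overset{(b)}{\le}450n\gamma_i\le450n\gamma_j .$$
Step (a) is conclusion (i) for epoch $j$. Step (b) uses $\alpha_j\le\alpha_i$ and conclusions (ii) and (iii) for epoch $i$. Hence $\bar F_i\le900n\bar F_j$. The exploration phase contributes at most $uM_0\le\bar F_j$, so condition 2 holds.

The release is therefore $m$-accurate for $m=\lceil F_j/8\rceil$. Moreover, every $p$-flow satisfies
$$\gamma_{j+1}c_m(G)\le16\gamma_jc_{F_j}(G)\le240\langle G,\Delta+\alpha_j\rangle\le C_0\langle G,\Delta+\alpha_{j+1}\rangle .$$
This is (5) for epoch $j+1$, so Claim 4.7 completes the induction.

**Regret.** By (E3), the counts in epoch $j$ are at most $6\bar F_j\le12F_j$, including in the last epoch. By conclusion (ii), the gaps in that epoch sum to at most $180n\gamma_j$. The gaps in the exploration phase sum to at most $2DuM_0$. The three events fail with probability at most $4/T$, and the sum of all gaps never exceeds $2DT$. Telescoping Lemma 1.5 gives
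$$\mathcal R_{\nu,\mathcal M}(T)\le D+\mathbb E\sum_{t\le T}\Delta(s_t,a_t)\le9D+2DuM_0+180n\sum_{j:\,L_j\le T}\gamma_j=O\big(\sqrt{D\ell nT}+Jn\Gamma\big).$$
The theorem follows from (2). ∎
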